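# Control of Finite Markov-Modulated Restless Bandits When the Environment Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many scheduling systems operate under conditions that change and cannot be measured directly. Duran and Verloop modeled this by $N$ restless bandits in a hidden Markov environment that moves on the order of $N$ times faster than a single bandit. Assuming a global attractor, they proved that priority policies computed from the averaged parameters are asymptotically optimal among policies that do not learn the environment. We remove both the attractor assumption and the restriction on the competing policies. We assume finite state spaces and unichain averaged bandits, and we allow decisions at any time.

When the speed $\beta$ of the environment exceeds an explicit threshold, the optimal average cost over all history-dependent policies converges at rate $O(N^{-1/3})$ to the value of a fluid control problem. We construct policies that attain this value. Below the threshold we obtain the finite-horizon limit and two-sided bounds on the average cost. If the averaged linear program is nondegenerate and, barring a tie, $m$ observed transitions are needed to overturn its priorities, then the loss from averaging has exact order $\beta^{-m}$ as $\beta\to\infty$. Examples show that every $m$ occurs, and that the optimum need not be attained at an equilibrium.

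## 1 Introduction

The demand on a data center and the quality of a radio channel both drift with conditions that a scheduler does not see. The scheduler does see their consequences, such as arrivals and completed transmissions. This paper asks what that indirect evidence is worth in a large system.

We use Whittle's restless bandit model [22], in which at most $\alpha N$ out of $N$ controlled Markov chains may be active at a time. Duran and Verloop [10] let the rates and costs depend on a hidden Markov environment. The environment moves at a rate of order one, and each bandit at a rate of order $1/N$. A single bandit then feels only the averaged parameters, which define a linear program with value $v^*$.

The main result of [10] (Proposition 4.5, Corollary 5.3 and Proposition 6.4 there) is that certain priority policies, among them the averaged Whittle index policy, attain $v^*$ as $N\to\infty$ if their fluid dynamics have a global attractor. It also shows that no policy given by a fixed continuous function of the current population does better.

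This restriction on the competitors matters. Each bandit is slow, but the population as a whole makes transitions as often as the environment does. The posterior law of the environment therefore keeps fluctuating in the limit. Moreover, the amount of information depends on the state of the population, which is itself controlled.

We study the problem over all history-dependent policies, for finite state spaces and unichain averaged bandits. No result below assumes indexability or a global attractor.

- Our *first contribution* identifies the optimal cost. For speeds $\beta$ above an explicit threshold $\beta_0$, it converges at rate $O(N^{-1/3})$ to the value $v_\beta\le v^*$ of a fluid control problem, and we construct policies attaining it. For every speed we obtain the finite-horizon limit and two-sided bounds (Proposition 4.6).
- Our *second contribution* measures the loss from averaging when the linear program is nondegenerate. Barring a tie, $v^*-v_\beta=\Theta(\beta^{-m})$, where $m$ is the least number of transitions that can overturn the averaged priorities, if that number is finite (Proposition 6.3). Under an identifiability condition, we determine exactly when the conclusion of [10] extends to all policies, at every speed (Proposition 6.4).
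- A *simple quota policy* attains $v^*+O(N^{-1/2})$ at every speed (Proposition 5.1). So the attractor assumption is also unnecessary for the benchmark of [10].

Section 2 reviews earlier work and Section 3 gives the model. Section 4 contains the main result. Section 5 treats the quota policy, and Section 6 the averaged Whittle index policy. Section 7 gives two examples. The lemmas are proved in the Appendix.

## 2 Related work

Without an environment, asymptotic optimality of index and priority policies under a global attractor assumption goes back to [20, 21], and exponential rates were obtained in [12]. Hong, Xie, Chen and Wang [16] removed the attractor assumption, with a gap of $O(N^{-1/2})$ for unichain bandits in continuous time. See [14, 17] for later developments. Our Lemma 4.3 combines a variant of their leader and follower coupling with path coupling [7]. Proposition 5.1 is a modulated counterpart of their result.

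With an environment, Whittle's index for the *observable* case is studied in [9]. For a *hidden* environment, [2] shows that Q-learning with a simulator recovers the averaged indices. Mean-field limits in a fast environment, for a fixed policy, are given in [4] and refined in [1]. To our knowledge, the optimum over learning policies in the scaling of [10] has not been determined before.

We borrow three further ideas. Replacing a fast controlled system by its set of long-run occupation measures, and comparing the two block by block, comes from singularly perturbed control [5, 11, 15]. Bounding the value of knowing the initial state of a partially observed chain is classical [18]. Revealing extra information to obtain a bound is an information relaxation [6]. The new ingredient is a comparison between populations that carry different amounts of information. Its error does not grow with the horizon, and it needs no stability theorem for the filter.

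## 3 Model description

There are $K$ classes. Class $k$ has $\gamma_kN$ bandits, with $\gamma_k>0$ fixed, and a finite state space $\mathcal S_k$. Let $\mathcal S$ be the disjoint union of these spaces.

The environment $D(t)$ is an irreducible Markov chain on a finite set $\mathcal Z$, with generator $\beta R$ and stationary law $\phi$. Class-specific environments are included by taking $D$ to be their joint vector. The speed $\beta>0$ does not scale with $N$. The model of [10] has $\beta=1$ with $R$ arbitrary, and it also allows countable spaces, which we do not treat.

In environment $d$, a bandit in state $s$ under action $a\in\{0,1\}$ costs $C_d(s,a)$ per unit of time. It jumps to another state $j$ of its class at rate $q_d(j|s,a)/N$. A bar denotes an average over $\phi$, as in $\bar q$. The vector $X(t)$ of proportions lies in

$$\mathcal B=\Big\{x\ge0:\ \sum_{s\in\mathcal S_k}x(s)=\gamma_k\text{ for all }k\Big\}.$$

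We write $|\cdot|$ for the $\ell^1$ norm, which is used for all distances, and $\delta_s$ for unit vectors. For $x\ge0$ with $|x|\le1$, the set of allocations is

$$Y(x)=\Big\{y\ge0:\ y(s,0)+y(s,1)=x(s)\text{ for all }s,\ \ \sum_s y(s,1)\le\alpha\Big\}.$$

At time $t$ the controller chooses $y_t\in Y(X(t-))$ with $Ny_t$ integer. A transition is observed as a *signal* $\sigma=(s,a,j)$, which has intensity $y_t(s,a)q_{D(t)}(\sigma)$.

A *policy* is a measurable function of time, the earlier signals and an independent random seed. The identities of the bandits add nothing, since they can be simulated from the seed. The controller knows the model, but observes neither the environment nor the costs. Unlike in [10], it has memory and may change actions between transitions.

Let $V_-^{N,\pi}$ and $V_+^{N,\pi}$ be the lower and upper limits, as $t\to\infty$, of

$$\frac1t\,\mathbb E\int_0^t\sum_{s,a}y_{t'}(s,a)\,C_{D(t')}(s,a)\,dt'.$$

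Put $V^N_\pm=\inf_\pi V_\pm^{N,\pi}$. All results hold for any $X(0)$ and any initial law of $D$.

**Condition 3.1** *With the averaged rates $\bar q$, a single bandit of each class has exactly one recurrent class under every deterministic stationary policy.*

For an array $z=(z(s,a,d))$, define its cost and drift by

$$c(z)=\sum_{s,a,d}z(s,a,d)C_d(s,a),\qquad b(z)=\sum_{s,a,d,j}z(s,a,d)\,q_d(j|s,a)(\delta_j-\delta_s).$$

With $(y\otimes\phi)(s,a,d)=y(s,a)\phi(d)$, the linear program of [10] is

$$v^*=\min\{c(y\otimes\phi):\ x\in\mathcal B,\ y\in Y(x),\ b(y\otimes\phi)=0\}.\tag{LP}$$

Let $(x^*,y^*)$ be an optimal solution.

Let $\Lambda>0$ bound all the sums $\sum_jq_d(j|s,a)$. Put $\underline q=\min_dq_d$, and measure the strength of the modulation by

$$\Delta=\max_{s,a,d}\sum_j(q_d-\underline q)(j|s,a).$$

Fix $\tau_0>0$ with $e^{\tau_0R}(d,d')\ge\phi(d')/2$ for all $d,d'$, and set

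$$\tau=\tau_0/\beta,\qquad \Gamma=4\tau e^{\Delta\tau}.$$

Then $P_t=e^{t\beta R}$ satisfies

$$|P_t(d,\cdot)-\phi|\le2\cdot2^{-\lfloor t/\tau\rfloor},\qquad\int_0^\infty|P_t(d,\cdot)-\phi|\,dt\le4\tau.\tag1$$

Constants in $O(\cdot)$ may depend on the model and on a positive lower bound for $\beta$. They do not otherwise depend on $\beta$, nor on $N$, the horizon, the policy or the initial condition.

## 4 Rapidly varying modulated environments

Section 4.1 describes what can be achieved on the time scale of the environment. Section 4.2 turns this into a fluid control problem, and Section 4.3 proves asymptotic optimality.

### 4.1 Asymptotic independence and the frozen system

Under every policy, the *state* of the population decouples from the environment.

**Lemma 4.1** *Let $F(x,d)$ be Lipschitz in $x\in\mathcal B$, with $\sum_d\phi(d)F(x,d)=0$. Under any policy,*

$$\int_0^tF(X(t'),D(t'))\,dt'=M_t+O(1+t/N),$$

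*where $M$ is a centered martingale with $\mathbb EM_t^2=O(t)$.*

The *allocation* need not decouple. To describe it, fix $x\ge0$ with $|x|\le1$. In the *frozen system at $x$*, a control chooses $y_t\in Y(x)$ as a function of time, earlier signals and a seed. Signals have intensity $y_t(s,a)q_{D(t)}(\sigma)$ as before, but they leave $x$ unchanged. The *occupation* of a control on $[0,L]$ is

$$z(s,a,d)=\frac1L\,\mathbb E\int_0^Ly_t(s,a)\mathbf 1_{(D(t)=d)}\,dt.$$

Let $G_L(x)$ be the set of occupations when $D(0)\sim\phi$. It is convex, because controls may randomize. Let $G(x)$ be the closed convex hull of $\bigcup_{L>0}G_L(x)$. Constant controls show that $Y(x)\otimes\phi\subset G(x)$.

**Lemma 4.2**

*(a) For any initial law of $D$, every occupation on $[0,L]$ is within $\Gamma/L$ of $G(x)$.*

*(b) Every point of $G(x)$ is within $\Gamma/L$ of $G_L(x)$.*

*(c) Let $z\in G(x)$ and $y=\sum_dz(\cdot,\cdot,d)$. Then $y\in Y(x)$ and, for every $s$,*

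$$\sum_{a,d}|z(s,a,d)-y(s,a)\phi(d)|\le\Gamma\Delta\,x(s).$$

### 4.2 Fluid control problem

Measure time in units of $N$. The fluid control problem is the differential inclusion

$$(\dot J,\dot x)\in\{(c(z),b(z)):z\in G(x)\},\qquad J(0)=0.\tag2$$

For an integer $T$, let $U_T(x)$ be the infimum of $J(T)$ when $x(0)=x\in\mathcal B$. Let $\ell_T$ be the Lipschitz constant of $U_T$. The sequence $\min_xU_T(x)$ is superadditive and $\max_xU_T(x)$ is subadditive. Hence the following limits exist:

$$v^-=\lim_T\frac{\min U_T}{T}=\sup_T\frac{\min U_T}{T},\qquad v^+=\lim_T\frac{\max U_T}{T}=\inf_T\frac{\max U_T}{T}.\tag3$$

We also need controls that learn only part of the time. For $\theta\in[0,1]$, put

$$G^\theta(x)=(1-\theta)\,Y(x)\otimes\phi+\theta\,G(x)\subset G(x),$$

and let $U_T^\theta\ge U_T$ be the corresponding value. An *equilibrium* in $G^\theta$ is a point $z\in G^\theta(x)$, $x\in\mathcal B$, with $b(z)=0$.

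Consider two bandits of one class, moving independently with the rates $\bar q$ from states $s$ and $s'$. The second is always passive. An adversary who sees both states chooses the actions of the first. Let $\rho(s,s')$ be the largest expected time until they meet, and put

$$\bar\rho=\max\Big\{\frac1{2\Lambda},\ \max_{s,s'}\rho(s,s')\Big\},\qquad\beta_0=20\,\Delta\Lambda\bar\rho\,\tau_0.$$

Thus $\beta\ge\beta_0$ holds when the environment is fast or the modulation of the rates is weak. Let $\mathcal T$ be the space of vectors on $\mathcal S$ whose sum over each class is zero.

**Lemma 4.3** *Under Condition 3.1, $\bar\rho<\infty$. There is a sublinear function $\Psi$ on $\mathcal T$ with $|\xi|/(4\Lambda)\le\Psi(\xi)\le\bar\rho|\xi|/2$ such that*

$$\Psi\big(\xi+h\,b(\eta\otimes\phi)\big)\le\Psi(\xi)-h|\xi|/2$$

*whenever $0\le 2h\Lambda\le1$ and the array $\eta$ satisfies*

$$\eta(s,0)+\eta(s,1)=\xi(s),\qquad0\le\eta(s,1)\le\xi^+(s)\quad\text{for all }s.\tag4$$

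**Lemma 4.4**

*(a) The map $G^\theta$ is Lipschitz on $\mathcal B$ in the Hausdorff distance, and $\ell_T<\infty$ for every $T$.*

*(b) Assume Condition 3.1 and $4\theta\Gamma\Delta\Lambda\bar\rho\le1$. Then $U_T^\theta$ has Lipschitz constant $O(1)$, uniformly in $T$, and $v^+\le c(z)$ for every equilibrium $z$ in $G^\theta$.*

*(c) If $\beta\ge\beta_0$, the inequality in (b) holds with $\theta=1$.*

Let $\mathcal R(x)$ be the set of points $(J(1),x(1))$ reachable in (2) from $x$. In the $N$-bandit system, let $W$ be the pair formed by $1/N$ times the cost incurred on $[0,N]$ and by $X(N)$.

**Lemma 4.5** *For any initial law of $D$:*

*(a) every policy satisfies $\mathbb E\operatorname{dist}(W,\mathcal R(X(0)))=O(N^{-1/3})$;*

*(b) for every $w\in\mathcal R(X(0))$, some policy satisfies $\mathbb E|W-w|=O(N^{-1/3})$.*

### 4.3 Asymptotic optimality

**Proposition 4.6**

*(a) Let $\beta>0$ be arbitrary. The optimal expected cost on $[0,NT]$, divided by $N$, equals*

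$$U_T(X(0))+O\Big(N^{-1/3}\sum_{n<T}(1+\ell_n)\Big).$$

*Moreover,*

$$v^*-O(1/\beta)\le v^-\le\liminf_NV_-^N\le\limsup_NV_+^N\le v^+.$$

*Under Condition 3.1, also $v^+\le v^*$.*

*(b) Assume Condition 3.1 and $\beta\ge\beta_0$. Then $v^-=v^+=:v_\beta$. There are policies $\pi_N$ such that, for every history-dependent policy $\pi$,*

$$V_+^{N,\pi_N}\le v_\beta+O(N^{-1/3}),\qquad V_-^{N,\pi}\ge v_\beta-O(N^{-1/3}).$$

**Proof:** Dynamic programming gives

$$U_{n+1}(x)=\inf\{J+U_n(x'):(J,x')\in\mathcal R(x)\},\tag5$$

and the function being minimized is $(1+\ell_n)$-Lipschitz.

Cut $[0,NT]$ into windows of length $N$, and condition on the complete history at the start of a window. Suppose that $n$ windows remain after it and that its initial state is $x$. By Lemma 4.5(a), every policy satisfies

$$\mathbb E\big[\text{scaled cost of the window}+U_n(\text{final state})\big]\ge U_{n+1}(x)-O\big((1+\ell_n)N^{-1/3}\big).$$

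Now choose a point that is $N^{-1/3}$-optimal in (5), and apply the policy of Lemma 4.5(b). This gives the reverse inequality, with an error of the same order. Summing over the windows proves the first claim.

Apply that claim on consecutive periods of length $NT$. With $\epsilon_T=O\big((1+\max_{n<T}\ell_n)N^{-1/3}\big)$, we get

$$\frac{\min U_T}{T}-\epsilon_T\le V_-^N\le V_+^N\le\frac{\max U_T}{T}+\epsilon_T.\tag6$$

The upper bound is achieved by the policy just described, restarted in each period. Letting $N\to\infty$ and then $T\to\infty$ gives the bounds $v^\pm$.

By linear programming duality there is a vector $u$ with $c(y\otimes\phi)+u\cdot b(y\otimes\phi)\ge v^*$ for all $x\in\mathcal B$ and $y\in Y(x)$. By Lemma 4.2(c), $c(z)+u\cdot b(z)\ge v^*-O(1/\beta)$ on $G(x)$. Integrating along (2) gives $v^-\ge v^*-O(1/\beta)$. Lemma 4.4(b) with $\theta=0$ and $z=y^*\otimes\phi$ gives $v^+\le v^*$. This proves (a).

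Under the assumptions of (b), Lemma 4.4 gives $\sup_T\ell_T=O(1)$. Thus $\max U_T-\min U_T=O(1)$. By (3), $v^-=v^+$ and $U_T=Tv_\beta+O(1)$. Take $T=\lceil N^{1/3}\rceil$ in (6). □

## 5 Quota policies

The *quota policy* activates $\min(NX(t)(s),\lfloor Ny^*(s,1)\rfloor)$ bandits in each state $s$. It has no memory and acts only at transitions. Up to rounding, it is the Lipschitz allocation $y^{\rm q}(x)$ given by $y^{\rm q}(x)(s,1)=\min(x(s),y^*(s,1))$, and so is of the type considered in [10].

**Proposition 5.1** *Under Condition 3.1, for every $\beta>0$, the quota policy has average cost $v^*+O(N^{-1/2})$.*

**Proof:** Let $x(t)$ solve $\dot x=b(y^{\rm q}(x)\otimes\phi)$ with $x(0)=X(0)$. Put $\xi=x^*-x$ and $\eta=y^*-y^{\rm q}(x)$. Then $\dot\xi=b(\eta\otimes\phi)$, and (4) holds because $\eta(s,1)=(y^*(s,1)-x(s))^+$. Applying Lemma 4.3 to the Euler scheme and letting the step tend to zero gives

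$$\Psi(\xi(t))\le e^{-t/\bar\rho}\,\Psi(\xi(0)).$$

For $t\le1$, the process $X(Nt)$ satisfies the integral form of the same equation up to three errors. Rounding contributes $O(1/N)$. The jump martingale has variance $O(1/N)$. Replacing the current environment by its average contributes $O(N^{-1/2})$ in expectation, by Lemma 4.1. Gronwall's inequality yields $\mathbb E|X(Nt)-x(t)|=O(N^{-1/2})$ for $t\le1$.

Restarting this estimate at each multiple of $N$ gives

$$\mathbb E\Psi(x^*-X((n+1)N))\le e^{-1/\bar\rho}\,\mathbb E\Psi(x^*-X(nN))+O(N^{-1/2}).$$

Hence $\limsup_t\mathbb E|X(t)-x^*|=O(N^{-1/2})$, and the same bound holds for $\mathbb E|y_t-y^*|$. Since the law of $D(t)$ tends to $\phi$, the result follows. □

## 6 Averaged Whittle's index policy

Under the hypotheses of [10, Proposition 6.4], the cost of the averaged Whittle index policy tends to $v^*$. For $\beta\ge\beta_0$, its asymptotic optimality gap is therefore $v^*-v_\beta$, as is that of the quota policy. We now determine this gap. Throughout the section we assume Condition 3.1 and the following nondegeneracy condition.

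**Condition 6.1** *(LP) has a unique solution, and $x^*(s)>0$ for all $s$. Either the budget is slack and $y^*$ uses a single action $a^*(s)$ in every state, or the budget is tight and this holds in all states but one, $s^*$, where both actions are used.*

For a vector $u$, put

$$r_d(s,a)=C_d(s,a)+\sum_jq_d(j|s,a)\big(u(j)-u(s)\big).$$

By strict complementarity [13], we can fix $u$, numbers $\nu_k$ and $\bar w\ge0$ such that

$$\bar r(s,a)+a\bar w\ge\nu_k\quad(s\in\mathcal S_k),\qquad v^*=\sum_k\gamma_k\nu_k-\alpha\bar w.$$

Here equality holds in the first relation exactly when $y^*(s,a)>0$, and $\bar w>0$ exactly when the budget is tight.

The advantage of activation in environment $d$ is $I_d(s)=r_d(s,0)-r_d(s,1)$. Let $w_d=I_d(s^*)$ in the tight case and $w_d=0$ otherwise. For $s\ne s^*$, define

$$g_s(d)=(2a^*(s)-1)\big(I_d(s)-w_d\big),\qquad n_s(y)=y(s,1-a^*(s)).$$

In the tight case, also define $g_{s^*}(d)=w_d$ and $n_{s^*}(y)=\alpha-\sum_sy(s,1)$.

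Thus $n_s(y)\ge0$ measures a departure from the optimal priorities, and $g_s(d)$ is its price in environment $d$. Strict complementarity says that $\phi\cdot g_s>0$ for all $s$.

Let $\psi_d(s)=r_d(s,a)+aw_d$, where $a$ is any action used by $y^*$ in $s$. Expanding the definitions gives, for $y\in Y(x)$,

$$\sum_{s,a}y(s,a)r_d(s,a)=\Big[\sum_sx(s)\psi_d(s)-\alpha w_d\Big]+\sum_sn_s(y)g_s(d).\tag7$$

For every $x\in\mathcal B$, the bracket has $\phi$-average $v^*$. The expected integral of the left side over $[0,t]$ equals the expected cost plus $N\,\mathbb E[u\cdot(X(t)-X(0))]$. So Lemma 4.1 gives, for every policy,

$$V_-^{N,\pi}=v^*+\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_sn_s(y_{t'})g_s(D(t'))\,dt'+O(1/N).\tag8$$

Call a signal $\sigma=(s,a,j)$ *supported* if $y^*(s,a)>0$. Let $Q_\sigma$ be the diagonal matrix with entries $q_d(\sigma)$. For supported signals and $t_i\ge0$, consider the row vector

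$$\varphi(t_1,\dots,t_n)=\phi\,Q_{\sigma_1}e^{t_1R}\cdots Q_{\sigma_n}e^{t_nR}.\tag9$$

Let $\mathcal P_m$ be the set of probability vectors obtained by normalizing a nonzero vector (9) with $0\le n\le m$. These are the beliefs produced by a burst of at most $m$ signals. Put

$$\mu_m=\inf\{p\cdot g_s:\ p\in\mathcal P_m,\ s\in\mathcal S\}.$$

The sequence $\mu_m$ is nonincreasing, does not depend on $\beta$, and starts at $\mu_0>0$.

**Lemma 6.2** *Suppose that a vector (9) has negative inner product with some $g_s$. Then $v^+\le v^*-c_1\beta^{-n}$ for some $c_1>0$ and all large $\beta$. If $t_1=\dots=t_n=0$, then $v^+<v^*$ for every $\beta>0$.*

**Proposition 6.3** *Assume Conditions 3.1 and 6.1, and let $m\ge1$.*

*(a) If $\mu_{m-1}>0$, then for all large $\beta$, all $N$ and all policies, $V_-^{N,\pi}\ge v^*-O(\beta^{-m}+1/N)$.*

*(b) If $\mu_{m-1}>0>\mu_m$, then $v^*-v_\beta=\Theta(\beta^{-m})$ as $\beta\to\infty$.*

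**Proof:** Let $p_t$ be the law of $D(t)$ given the seed and the signals before $t$. Fix a small $\epsilon>0$, and choose $\vartheta$ such that all entries of $e^{\vartheta R}$ are within a factor $1\pm\epsilon$ of the corresponding entries of $\phi$. Call $t\ge m\vartheta/\beta$ *good* if $[t-m\vartheta/\beta,t)$ contains fewer than $m$ signals, all of them supported.

If $t$ is good, one of the $m$ consecutive subintervals of length $\vartheta/\beta$ contains no signal. Apply Bayes' formula from the start of that subinterval. Given the path of $D$, the likelihood of the observations is

$$\prod_iy(s_i,a_i)\,q_{D}(\sigma_i)\cdot\exp\Big(-\int\sum_{s,a,j}y(s,a)q_D(j|s,a)\Big).$$

The allocations in the product are functions of the observations, and cancel on normalization. The exponential lies in $[e^{-\Lambda m\vartheta/\beta},1]$. The empty subinterval replaces the initial belief by $\phi$, up to factors $1\pm\epsilon$.

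All the matrices involved are nonnegative. So $p_t$ is proportional to a vector (9) with $n\le m-1$, up to entrywise factors in $[(1-\epsilon)e^{-\Lambda m\vartheta/\beta},1+\epsilon]$. For $\epsilon$ small and $\beta$ large, it follows that $p_t\cdot g_s\ge\mu_{m-1}/2$ for all $s$ whenever $t$ is good.

Put $f(t)=\mathbb E\sum_sn_s(y_t)$. Signals have total intensity at most $\Lambda$, and unsupported signals have intensity at most $\Lambda\sum_sn_s(y_t)$. Hence

$$\mathbb P(t\text{ is not good})\le(\Lambda m\vartheta/\beta)^m+\Lambda\int_{t-m\vartheta/\beta}^tf(t')\,dt'.$$

Conditioning on the observations gives

$$\mathbb E\sum_sn_s(y_t)g_s(D(t))\ge\frac{\mu_{m-1}}2f(t)-O\Big(\beta^{-m}+\int_{t-m\vartheta/\beta}^tf(t')\,dt'\Big).$$

Integrate over $t$. The last integral contributes $O(1/\beta)\int f$, which the first term absorbs when $\beta$ is large. Now (8) proves (a).

Part (b) follows from (a), Proposition 4.6(b) and Lemma 6.2. □

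The next result holds at every speed. Call $d$ *identifiable* if some supported signal has a strictly larger rate in $d$ than in every other environment.

**Proposition 6.4** *Assume Conditions 3.1 and 6.1, and let $\beta>0$ be arbitrary.*

*(a) If $g_s(d)\ge0$ for all $s$ and $d$, then every policy has $V_-^{N,\pi}\ge v^*-O(1/N)$. In particular, the quota policy is within $O(N^{-1/2})$ of the optimum over all policies.*

*(b) If $g_s(d)<0$ for some $s$ and some identifiable $d$, then $\limsup_NV_+^N<v^*$.*

*Consequently, if every $d$ is identifiable, a policy whose cost tends to $v^*$ is asymptotically optimal among all policies if and only if $g_s(d)\ge0$ for all $s$ and $d$.*

**Proof:** Part (a) follows from (8) and Proposition 5.1. For (b), let $\sigma$ identify $d$. The normalization of $\phi Q_\sigma^n$ tends to $\delta_d$, so $\phi Q_\sigma^n\cdot g_s<0$ for some $n$. Apply Lemma 6.2 and Proposition 4.6(a). □

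## 7 Examples

In both examples $\mathcal Z=\{1,2\}$, both off-diagonal entries of $R$ equal 1, and $\alpha=1$. Half of the bandits are *workers*. A worker has one state and costs nothing when passive. When active it costs $-\kappa$ in environment 1 and $1$ in environment 2, where $0<\kappa<1$. Activating a worker pays exactly when the posterior odds of environment 1 exceed $1/\kappa$. The other bandits are *sensors*.

### 7.1 Every exponent occurs

A sensor has states 1 and 2. Under either action it moves from 1 to 2 at rate 2 in environment 1 and at rate 1 in environment 2. It returns at rate 1. It costs 1 when active and 0 when passive.

Conditions 3.1 and 6.1 hold, and $v^*=0$. The priority policies of [10] keep every bandit passive, and their fluid dynamics have a global attractor. We have $g_s\equiv1$ for sensors and $g_s=(-\kappa,1)$ for workers.

A signal from 1 to 2 doubles the odds, and $e^{tR}$ moves them toward 1. So the largest odds in $\mathcal P_n$ are $2^n$. If $2^{-m}<\kappa<2^{1-m}$, then $\mu_{m-1}>0>\mu_m$, and the loss from averaging is $\Theta(\beta^{-m})$. By Proposition 6.4(b), the loss is positive for every $\beta$.

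### 7.2 No equilibrium is optimal

Take $\kappa=1/3$ and $\beta\ge1$. A sensor now has states $0,1,2$ and no costs. It moves from 0 to 1 at rate 1 when active, and stays in 0 when passive. It moves from 1 to 2 as before, and from 2 to 0 at rate $\varepsilon\le1$. Condition 3.1 holds, since state 0 is always reachable.

*Equilibria.* In the frozen system at $x$, the odds $o$ double at each signal from 1 to 2, and otherwise follow $\dot o=\beta(1-o^2)-x(1)o$. After a time $1/\beta$ without such a signal, $o\le\coth1<3/2$. Hence $o>3$ requires two such signals within the last $2/\beta$ units of time. This has probability at most $8x(1)^2/\beta^2$.

It follows that $c(z)\ge-\frac43x(1)^2/\beta^2$ on $G(x)$. At an equilibrium, $\frac32x(1)=\varepsilon x(2)\le\varepsilon/2$. So every equilibrium costs at least $-\varepsilon^2/\beta^2$.

*A cycle.* On the fluid time scale, keep all sensors passive for time $1/\varepsilon$, then active for time 2, and repeat. During the last unit of each cycle, $x(1)$ is at least a positive absolute constant.

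During that unit, use the following frozen control on $[0,2\eta/\beta]$, where $\eta$ is a small absolute constant. Activate the workers in the second half if exactly two signals from 1 to 2 occurred in the first half. This event has probability at least a constant times $\beta^{-2}$, and on it the odds stay above $7/2$. At all other times keep the workers passive.

This gives $v^+\le-c_2\varepsilon/\beta^2$ for an absolute constant $c_2>0$. For $\varepsilon<c_2$, the cycle is strictly better than every equilibrium. The reason is that the value of the information is quadratic in $x(1)$, an instance of the nonconcavity described in [19]. Thus (2) cannot in general be reduced to a search over equilibria.

## 8 Conclusions and future work

In the scaling of [10], a controller can exploit the environment even though no single bandit feels its fluctuations. For finite unichain models with $\beta\ge\beta_0$, we found the resulting optimal cost and policies that attain it. In the nondegenerate case without ties, we also found the exact order of the loss from averaging.

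Several questions remain open. For $\beta<\beta_0$, we have not shown that $v^-=v^+$, so the limit of the average cost is only bracketed. We do not know whether the rate $N^{-1/3}$ is sharp, and we make no claim that the policies $\pi_N$ can be computed efficiently. Countable state spaces, and learning policies that may act only at transitions, are also left for future work.

## Appendix

**Proof of Lemma 4.1:** By (1), the function $f(x,\cdot)=\int_0^\infty P_tF(x,\cdot)\,dt$ solves $\beta Rf=-F$. Its supremum and its Lipschitz constant in $x$ are $O(1/\beta)$. Apply Dynkin's formula to $f(X(t),D(t))$. Jumps of $D$ have rate $O(\beta)$ and change $f$ by $O(1/\beta)$. Signals have rate at most $\Lambda$ and change $f$ by $O(1/N)$. This gives both the error term and the variance bound. □

**Proof of Lemma 4.2:** Generate the signals from two independent marked Poisson processes:

- A *neutral* point, of rate $\Lambda$, produces $\sigma$ with probability $y_t(s,a)\underline q(\sigma)/\Lambda$.
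- A *sensitive* point, of rate $\Delta$, produces $\sigma$ with probability $y_t(s,a)(q_{D(t)}-\underline q)(\sigma)/\Delta$.

The construction consults the environment only at sensitive points.

Fix an array $\omega$ with entries in $[-1,1]$, and consider the cost $\mathbb E\int_0^L\sum_{s,a}y_t(s,a)\omega(s,a,D(t))\,dt$. Let $M_L$ be its infimum when $D(0)\sim\phi$. Let $m_L$ be its infimum over controls and over deterministic values of $D(0)$. Then $m_L\le M_L$.

Running two controls in succession, the second ignoring the past, shows that $M_L$ is subadditive. Conditioning on the complete history at an intermediate time shows that $m_L$ is superadditive. Therefore

$$H(x,\omega):=\min_{z\in G(x)}\omega\cdot z=\inf_L\frac{M_L}L=\lim_{L\to\infty}\frac{M_L}L,\qquad m_L\le LH(x,\omega)\le M_L.$$

Start from a fixed environment $d$. Since $P_\tau(d,\cdot)\ge\phi/2$, we can enlarge the probability space by an event of probability $1/2$, independent of the seed and the Poisson processes, on which $D(\tau)\sim\phi$. Intersect it with the event that $[0,\tau]$ has no sensitive point. The intersection has probability $p=e^{-\Delta\tau}/2$.

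On this intersection, the signals in $[0,\tau]$ are independent of $D(\tau)$, so the conditional cost on $[\tau,\tau+L]$ is at least $M_L$. On its complement, the conditional cost is at least $m_L$. Thus

$$m_L+\tau\ge m_{L+\tau}\ge-\tau+pM_L+(1-p)m_L.$$

Hence $M_L-m_L\le2\tau/p=\Gamma$, and

$$LH(x,\omega)-\Gamma\le m_L\le LH(x,\omega)\le M_L\le LH(x,\omega)+\Gamma.\tag{10}$$

For any convex set $A$,

$$\operatorname{dist}(z,A)=\sup_{\|\omega\|_\infty\le1}\Big(\inf_{z'\in A}\omega\cdot z'-\omega\cdot z\Big).\tag{11}$$

Parts (a) and (b) follow from (10) and (11).

For (c), convexity and closedness let us assume $z\in G_L(x)$. Clearly $y\in Y(x)$. Condition on the seed, on both marked processes up to $t$, and on the environment at the sensitive points up to $t$. This determines $y_t$.

The conditional law $\tilde p_t$ of $D(t)$ is $\phi$ before the first sensitive point. Afterwards it is $P_{t-t'}(D(t'),\cdot)$, where $t'$ is the latest such point. By (1), $\mathbb E\int_0^L|\tilde p_t-\phi|\,dt\le4\tau\Delta L$. Since $y_t(s,0)+y_t(s,1)=x(s)$ and $4\tau\le\Gamma$, part (c) follows. □

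**Proof of Lemma 4.3:** We first show that the two bandits meet almost surely under every deterministic stationary rule $a(s,s')$ of the adversary. Otherwise some nonempty set $A$ of off-diagonal pairs is closed under such a rule. Let $P$ be the recurrent class of the passive bandit.

If $(s,s')\in A$, then $\{j:(s,j)\in A\}$ is closed under the passive action. It therefore contains $P$, and so $s\notin P$. Thus no first coordinate of a pair in $A$ lies in $P$.

Fix $(s,s')\in A$. The set $\{j:(j,s')\in A\}$ is nonempty, disjoint from $P$, and closed under the actions $a(j,s')$. Use these actions on that set and the passive action elsewhere. The resulting policy has two recurrent classes, which contradicts Condition 3.1.

Maximizing the meeting time is therefore a stochastic shortest path problem in which every stationary rule is proper. Its value is finite and solves the Bellman equation [3]. So, for $s\ne s'$ and both values of $a$,

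$$\sum_j\bar q(j|s,a)\big(\rho(j,s')-\rho(s,s')\big)+\sum_j\bar q(j|s',0)\big(\rho(s,j)-\rho(s,s')\big)\le-1.\tag{12}$$

Also $\rho(s,s')\ge1/(2\Lambda)$, since the pair must jump at least once.

Define

$$\Psi(\xi)=\min\Big\{\sum F(s,s')\rho(s,s'):\ F\ge0,\ \sum F(s,s')(\delta_s-\delta_{s'})=\xi\Big\},$$

where the sums run over distinct states of a common class. This function is sublinear. Every feasible $F$ satisfies $\sum_{s'}F(s,s')\ge\xi^+(s)$, so its total mass is at least $|\xi|/2$. Transporting $\xi^+$ directly to $\xi^-$ uses exactly this mass. These facts give the two bounds on $\Psi$.

Let $F$ be optimal, and put $\kappa(s)=\eta(s,1)/\sum_{s'}F(s,s')$, with $0/0=0$. By (4), $\kappa(s)\in[0,1]$. From the pair $(s,s')$, make one random step to a pair $(S,S')$ as follows:

- The first coordinate moves to $j$ with probability $h[\kappa(s)\bar q(j|s,1)+(1-\kappa(s))\bar q(j|s,0)]$.
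- The second coordinate moves to $j$ with probability $h\bar q(j|s',0)$.
- Otherwise neither moves.

By (4),

$$\xi+h\,b(\eta\otimes\phi)=\sum F(s,s')\,\mathbb E_{s,s'}[\delta_S-\delta_{S'}].$$

By sublinearity and (12), the value of $\Psi$ at this vector is at most $\sum F(s,s')(\rho(s,s')-h)\le\Psi(\xi)-h|\xi|/2$. □

**Proof of Lemma 4.4:** Let $x,x'\in\mathcal B$. Put $\xi=x-x'$, $\underline x=x\wedge x'$ and $f(s)=\underline x(s)/x(s)$, with $0/0=0$. We write $fy$ and $fz$ for multiplication by $f(s)$. For $y\in Y(x)$, define

$$\Pi_{x'}y=fy+\xi^-\otimes\delta_0\in Y(x'),$$

where $\xi^-\otimes\delta_0$ gives the passive action to the additional mass. The array $y-\Pi_{x'}y$ satisfies (4) and has norm $|\xi|$.

*Step 1: removing bandits.* We claim that, for $z\in G(x)$,

$$\operatorname{dist}(fz,G(\underline x))\le\Gamma\Delta|\xi^+|.\tag{13}$$

By convexity and continuity, we may assume that $z\in G_L(x)$ is the occupation of a control $y_t$. Split its signals into two groups. The first has intensities $f(s)y_t(s,a)q_{D(t)}(\sigma)$, and these are the signals of the frozen system at $\underline x$ under the allocation $fy_t$. Generate the second group from a separate neutral process and a separate sensitive process. For the latter, the rate $\Delta\sum_s(1-f(s))x(s)=\Delta|\xi^+|$ suffices.

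Include the separate neutral process in the seed, and condition on the times of the separate sensitive points. These times cut $[0,L]$ into intervals. Given the complete history at the start of an interval, $fy_t$ is a control of the frozen system at $\underline x$ throughout that interval.

By (10), its $\omega$-cost on an interval of length $l$ is at least $lH(\underline x,\omega)-\Gamma$. On the first interval the environment starts from $\phi$, so the cost there is at least $lH(\underline x,\omega)$. The expected number of later intervals is $\Delta|\xi^+|L$. Thus

$$\omega\cdot fz\ge H(\underline x,\omega)-\Gamma\Delta|\xi^+|,$$

and (11) gives (13).

*Step 2: adding bandits.* If $z''\in G(\underline x)$, then $z''+\xi^-\otimes\delta_0\otimes\phi\in G(x')$. Indeed, the controller at $x'$ can keep the additional mass passive and retain each signal $(s,0,j)$ with probability $y_t(s,0)/(y_t(s,0)+\xi^-(s))$. The retained signals are those of the system at $\underline x$.

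*Step 3: comparison.* Let $z\in G(x)$ and $y=\sum_dz(\cdot,\cdot,d)$. By Lemma 4.2(c), $(1-f)z$ is within $\Gamma\Delta|\xi^+|$ of $(1-f)y\otimes\phi$. Together with Steps 1 and 2, this gives $z'\in G(x')$ such that $z-z'$ is within $2\Gamma\Delta|\xi^+|=\Gamma\Delta|\xi|$ of $(y-\Pi_{x'}y)\otimes\phi$.

For $z=y\otimes\phi$ we can instead take $z'=\Pi_{x'}y\otimes\phi$, with no error. Mixing the two cases, for each $z\in G^\theta(x)$ there is $z'\in G^\theta(x')$ with

$$z-z'=\eta\otimes\phi+e,\qquad\eta\text{ satisfies (4)},\qquad|\eta|=|\xi|,\qquad|e|\le\theta\Gamma\Delta|\xi|.\tag{14}$$

In particular, $G^\theta$ is Lipschitz with constant $1+\Gamma\Delta$.

*Step 4: the value function.* We use the following theorem [8]. Let $F$ be a bounded Lipschitz map on a Euclidean space with nonempty compact convex values. On a bounded time interval, each solution of $\dot w\in F(w)$ is within $O(h)$, at the grid points, of a solution of $w_{i+1}\in w_i+hF(w_i)$ with the same initial point, and conversely. The constant depends only on the interval, the bound and the Lipschitz constant.

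We apply it after extending $G^\theta$ outside $\mathcal B$ by projection. Euler paths stay in $\mathcal B$ when $h\Lambda\le1$, because $b(z)(s)\ge-\Lambda x(s)$. Hence exact paths stay in $\mathcal B$ too.

Given an Euler path from $x$, build one from $x'$ by using (14) at each step. Let $\xi_i$ be the difference of their states. Their costs differ by $O(\sum_ih|\xi_i|)$. Gronwall's inequality bounds this by $e^{O(T)}|x-x'|$, and letting $h\to0$ completes (a).

Under the assumptions of (b), Lemma 4.3 and the bound $|b(e)|\le2\Lambda|e|$ give

$$\Psi(\xi_{i+1})\le\Psi(\xi_i)-h|\xi_i|\big(\tfrac12-\theta\Gamma\Delta\Lambda\bar\rho\big)\le\Psi(\xi_i)-h|\xi_i|/4.$$

So $\sum_ih|\xi_i|\le2\bar\rho|x-x'|$ for every horizon. Letting $h\to0$ proves the Lipschitz bound. If $z\in G^\theta(x)$ is an equilibrium, then $U_T^\theta(x)\le Tc(z)$. Thus $\max U_T\le Tc(z)+O(1)$, and $v^+\le c(z)$.

Finally, $\beta\ge\beta_0$ means that $20\Delta\Lambda\bar\rho\tau\le1$. Since $\Lambda\bar\rho\ge1/2$, this implies $\Delta\tau\le1/10$. Hence $4\Gamma\Delta\Lambda\bar\rho\le0.8e^{0.1}<1$, which is (c). □

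**Proof of Lemma 4.5:** We may assume that $N$ is large. Put $\epsilon=N^{-1/3}$, $h=1/\lceil N^{2/3}\rceil$ and $L=Nh$. Then $1/L$, $L^2/N$ and $\sqrt h$ are all $O(\epsilon)$. By the theorem quoted in Step 4 above, we may replace $\mathcal R(X(0))$ by the set reachable by the Euler scheme with step $h$.

Block $i$ is the interval $[iL,(i+1)L)$. Let $\mathcal F_i$ be the complete history at its start, including the environment and the randomization used so far. Let $X_i=X(iL)$, and let $W_i$ be the pair formed by the cost so far, divided by $N$, and $X_i$. Let $\hat z_i$ be the time average of $y_t(s,a)\mathbf 1_{(D(t)=d)}$ over the block. With $B=(c,b)$,

$$\mathbb E[W_{i+1}-W_i\,|\,\mathcal F_i]=hB\big(\mathbb E[\hat z_i\,|\,\mathcal F_i]\big),\qquad\mathbb E|W_{i+1}-W_i|^2=O(h^2).\tag{15}$$

Both parts use the following coupling. During a block, run the real system and a frozen system in the same environment, with a common Poisson clock of rate $\Lambda$. At each clock point, couple their signals maximally.

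Let $\nu$ count the clock points since the frozen state was recorded, which will be at most one block earlier. Suppose that, while the signals agree, the two allocations differ by $O((1+\nu)/N)$. Then each point separates the systems with probability $O((1+\nu)/N)$. So their expected occupations differ by $O(L^2/N)=O(\epsilon)$.

*(a)* Given $\mathcal F_i$, consider the frozen system at $X_i$. Its controller computes from its own signals the state and allocation that the given policy would have, and applies $\Pi_{X_i}$ to that allocation. On histories that are impossible for the real system, it acts arbitrarily. By the coupling and Lemma 4.2(a), the array $\bar z_i=\mathbb E[\hat z_i\,|\,\mathcal F_i]$ is within $O(\epsilon)$ of $G(X_i)$.

Define a random Euler path $w_i=(J_i,x_i)$ by $w_0=W_0$ and $w_{i+1}=w_i+hB(z_i)$, where $z_i$ is the Euclidean projection of $\bar z_i$ on $G(x_i)$. Since $G$ is Lipschitz, $|z_i-\bar z_i|=O(\epsilon+|X_i-x_i|)$. By (15), the martingale part of $W_i$ has second moment $O(h)$. Hence

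$$\mathbb E|W_i-w_i|\le O(\epsilon)+O(h)\sum_{l<i}\mathbb E|W_l-w_l|.\tag{16}$$

The discrete Gronwall inequality proves (a).

*(b)* Let $w_i=(J_i,x_i)$ be the target Euler path, with controls $z_i\in G(x_i)$. Keep all bandits passive in block 0, which contributes an error $O(h)$.

The control for block $i\ge1$ is selected one block in advance. By the Lipschitz property and Lemma 4.2(b), there is a control of the frozen system at $X_{i-1}$ whose occupation on $[0,L]$, from $D(0)\sim\phi$, is within $O(\epsilon+|X_{i-1}-x_{i-1}|)$ of $z_i$.

Run this control in block $i$, with a fresh seed, on the real signals of that block. Convert its allocation by $\Pi_{X(t-)}$ and round the numbers of active bandits down. This is an admissible policy.

Given $\mathcal F_{i-1}$, the law of $D(iL)$ is within $O(1/L)$ of $\phi$, by (1). The coupling therefore gives

$$\big|\mathbb E[\hat z_i\,|\,\mathcal F_{i-1}]-z_i\big|=O(\epsilon+|X_{i-1}-x_{i-1}|).$$

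The variables $W_{i+1}-W_i-\mathbb E[W_{i+1}-W_i\,|\,\mathcal F_{i-1}]$ are orthogonal when their indices differ by at least two. By (15), their partial sums have second moment $O(h)$. So (16) holds again, and (b) follows. □

**Proof of Lemma 6.2:** Write $g=g_{s_0}$ for the vector in the hypothesis. By continuity there are $c_0>0$, positive numbers $t_i^0$ and $0<\epsilon<\min_it_i^0$ such that

$$\varphi(t)\cdot g\le-c_0\quad\text{whenever }\max_i|t_i-t_i^0|\le\epsilon.$$

If the original $t_i$ all vanish, the $t_i^0$ can be taken arbitrarily small with $c_0$ fixed. Put $\vartheta_1=0$ and $\vartheta_{i+1}=\vartheta_i+t_i^0$. Define the disjoint intervals $A_i=[\vartheta_i/\beta,(\vartheta_i+\epsilon)/\beta]$ for $i\le n+1$, and let $L=(\vartheta_{n+1}+\epsilon)/\beta$.

By Condition 6.1, each $x$ determines a unique array $y[x]$ with $y[x](s,0)+y[x](s,1)=x(s)$ and all $n_s(y[x])=0$. It is affine in $x$, and $y[x^*]=y^*$. Let $\zeta$ be the fixed array whose addition preserves $x$, raises $n_{s_0}$ by one, and leaves the other $n_s$ unchanged.

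Choose a closed ball $\mathcal O\subset\mathcal B$ around $x^*$ and $\delta>0$ such that, for $x\in\mathcal O$, both $y[x]$ and $y[x]+\delta\zeta$ belong to $Y(x)$. We also require the entries of $y[x]$ on the support of $y^*$ to be bounded away from zero.

In the frozen system at $x\in\mathcal O$, let $E$ be the event that the signals before $A_{n+1}$ are exactly $\sigma_1,\dots,\sigma_n$, with $\sigma_i$ occurring in $A_i$. Use $y[x]+\delta\zeta$ during $A_{n+1}$ if $E$ occurs, and use $y[x]$ otherwise. The occupation on $[0,L]$ is

$$y[x]\otimes\phi+\delta\,\zeta\otimes\lambda^x,\qquad\lambda^x(d)=\frac1L\int_{A_{n+1}}\mathbb P(E,\,D(t)=d)\,dt.$$

The vector $\lambda^x$ is continuous in $x$, and $|\lambda^x|\le1$. Writing $\sigma_i=(s_i,a_i,j_i)$ and $u_{n+1}=t$, we have

$$\mathbb P(E,\,D(t)=d)=\prod_{i=1}^ny[x](s_i,a_i)\int_{A_1\times\dots\times A_n}\chi\cdot\varphi\big(\beta(u_2-u_1),\dots,\beta(u_{n+1}-u_n)\big)(d)\,du.$$

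Here $\chi\in[e^{-\Lambda L},1]$ may depend on all the variables, and accounts for the absence of other signals. Since $|\varphi|\le\Lambda^n$, the inner product of the integrand with $g$ is at most $-c_0/2$ provided that

$$\Lambda^{n+1}L\,\|g\|_\infty\le c_0/2.$$

This holds for all large $\beta$. If the original $t_i$ vanish, it can be arranged for any given $\beta$ by shrinking the $t_i^0$. In either case,

$$\lambda^x\cdot g\le-c_3\beta^{-n}\quad\text{for all }x\in\mathcal O,\tag{17}$$

where $c_3>0$ is independent of $\beta$ in the first case.

It remains to find an equilibrium. We have $b(y[x]\otimes\phi)=A(x-x^*)$ for a linear map $A:\mathcal T\to\mathcal T$. This map is invertible. Otherwise $y[x]$ would be feasible for (LP) for some $x\ne x^*$ in $\mathcal O$. By (7) it would have cost $v^*$, contradicting uniqueness.

Take $\theta=1$ if $\beta\ge\beta_0$. Otherwise take any $\theta\in(0,1]$ with $4\theta\Gamma\Delta\Lambda\bar\rho\le1$. After decreasing $\delta$, independently of $\beta$, the continuous map

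$$x\mapsto x^*-\theta\delta\,A^{-1}b(\zeta\otimes\lambda^x)$$

sends $\mathcal O$ into itself. By Brouwer's theorem it has a fixed point $x$. Then

$$z=y[x]\otimes\phi+\theta\delta\,\zeta\otimes\lambda^x$$

belongs to $G^\theta(x)$ and satisfies $b(z)=0$. By (7) and (17),

$$c(z)=c(z)+u\cdot b(z)=v^*+\theta\delta\,\lambda^x\cdot g\le v^*-\theta\delta c_3\beta^{-n}.$$

Lemma 4.4 gives $v^+\le c(z)$, which proves both claims. □
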